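\documentclass{article}

\usepackage{fullpage}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{A Short Proof of the Central Limit Theorem for\\ Tail Quantile Estimation in Non-preemptive Priority Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Service-level agreements call for estimates of high quantiles of steady-state response times. For a stable non-preemptive priority queue with Poisson arrivals and exponential service times, Guang et al.\ (2022) proposed a regenerative estimator with importance sampling. They proved a central limit theorem for it, with a fixed importance distribution and equally many weighted and unweighted cycles. We give a short proof of this theorem from Chebyshev's inequality and the central limit theorem for i.i.d.\ variables. The proof needs no limit theorem for triangular arrays, no separate treatment of the random denominator and no Bahadur representation. It also assumes less: one derivative of the distribution function at the quantile, and a finite second moment of the cycle variable at one level below the quantile.
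\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A provider who signs a service-level agreement promises that all but a small fraction $1-p$ of jobs will be completed within a stated time. The best time that can be promised is the $p$-quantile $Q(p)$ of the steady-state response time. When $Q(p)$ is estimated by simulation, the error bars rest on a central limit theorem (CLT). For a single server with non-preemptive priorities, \citet{guang} built an estimator from regenerative cycles and importance sampling (IS). Their Theorem 1 is a CLT for this estimator, based on $m$ IS cycles and $m$ ordinary cycles. It assumes that, throughout a neighborhood of $Q(p)$, the distribution function $F$ has a bounded second derivative and a certain cycle variable has a bounded moment of order $2+\varepsilon$.

In this paper, we prove the same conclusion for the same model by a shorter argument. We assume only that $F$ is differentiable at $Q(p)$ and that the cycle variable has a second moment at one level below $Q(p)$. Once its denominator is cleared, the estimator is the point where a monotone sum of i.i.d.\ terms crosses zero. Moving the level from $Q(p)$ to $Q(p)+t/\sqrt m$ shifts the normalized sum by an amount whose variance vanishes. The ordinary CLT at the single level $Q(p)$ therefore determines the limit.

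Our argument belongs to the literature on asymptotic normality of sample quantiles. \citet{guang} follow the regenerative analysis of \citet{iglehart}. Quantiles of Markov chains without weights are treated by \citet{doss} and \citet{glynnhenderson}, and IS with independent observations by \citet{glynn}, \citet{ahn} and \citet{chu}. Both devices that we combine are classical. Reading the law of an estimator from the sign of a monotone sum is the method of \citet{huber}. Controlling the shift of an empirical distribution function by its variance is the idea of \citet{ghosh}, which \citet{chu} carried over to IS. The closest earlier argument is, to our recollection, that of \citet{wretman} for the quantile of an unweighted i.i.d.\ sample, and we claim no improvement in that case. Our contribution is to show that unbounded weights, dependence within cycles and a random denominator add just one application of dominated convergence to this elementary argument.

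\textbf{Organization of this paper:} Section \ref{sec:model} fixes the model and Section \ref{sec:estimator} describes the estimator. Section \ref{sec:clt} contains the theorem and its proof, followed by an extension to the order-statistic formula used for computation. Section \ref{sec:compare} compares the proof with the other approaches known to us.

\section{PROBLEM SETTING}\label{sec:model}

One server attends to $K$ classes of jobs in order of priority and never interrupts a service. Class $l$ has Poisson arrivals of rate $\lambda_l>0$ and exponential service times of rate $\mu_l$, and all these inputs are independent. We assume $\sum_l\lambda_l/\mu_l<1$, so that a steady state exists.

Fix a class $k$ and a level $p\in(0,1)$. Let $F$ be the distribution function of the steady-state response time of class $k$, and write
$$q=Q(p)=\inf\{\gamma:F(\gamma)\ge p\}.$$
Response times are positive, so $q>0$. We omit the index $k$ where possible.

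\section{THE ESTIMATOR}\label{sec:estimator}

\subsection{Regenerative Cycles and Importance Sampling}

A cycle begins with an empty system and ends when a departure empties it again. Let $\alpha$ be the number of class-$k$ jobs in a cycle, and let $R_1,\dots,R_\alpha$ be their response times. Then $0<\EE[\alpha]<\infty$, and the standard regenerative ratio formula \citep[Chapter IV]{asmussen} states that
\begin{equation}\label{eq:ratio}
\EE\Big[\sum_{n=1}^{\alpha}1_{\{R_n>\gamma\}}\Big]=\EE[\alpha]\,(1-F(\gamma)).
\end{equation}

An IS cycle runs with modified arrival and service rates up to a stopping time, and with the original rates afterwards. As in the theorem of \citet{guang}, this sampling rule is held fixed. If it is tuned by a pilot run, we condition on that run. Let $\tilde R_1,\dots,\tilde R_{\tilde\alpha}$ be the class-$k$ response times in an IS cycle, and let $L_n\ge0$ be the likelihood ratio at the moment the $n$-th of these jobs enters service. Put
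$$Y(\gamma)=\sum_{n=1}^{\tilde\alpha}L_n1_{\{\tilde R_n>\gamma\}}.$$
This function is nonnegative, nonincreasing and right-continuous in $\gamma$.

Each service time is drawn no later than the start of that service, and there is no preemption. The event $\{n\le\alpha,\,R_n>\gamma\}$ is thus decided when job $n$ enters service. The change-of-measure identity at this stopping time \citep[Chapter V]{asmussen} gives $\EE[L_n;\,n\le\tilde\alpha,\,\tilde R_n>\gamma]=P(n\le\alpha,\,R_n>\gamma)$. Summing over $n$ and using \eqref{eq:ratio}, we obtain
\begin{equation}\label{eq:mean}
\EE[Y(\gamma)]=\EE[\alpha]\,(1-F(\gamma)).
\end{equation}

\subsection{From Cycles to the Quantile}

Simulate $m$ IS cycles and $m$ ordinary cycles, all independently. They yield copies $Y_1,\dots,Y_m$ of $Y$ and copies $\alpha_1,\dots,\alpha_m$ of $\alpha$. The estimator of \citet{guang} is the infimum of the levels $\gamma$ at which $\sum_iY_i(\gamma)/\sum_i\alpha_i<1-p$. With the denominator cleared, it reads
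\begin{equation}\label{eq:estimator}
\hat Q_m=\inf\{\gamma\ge0:S_m(\gamma)<0\},\qquad
S_m(\gamma)=\frac1{\sqrt m}\sum_{i=1}^m\big(Y_i(\gamma)-(1-p)\alpha_i\big).
\end{equation}
The ratio is undefined only if $\sum_i\alpha_i=0$. This has probability $P(\alpha=0)^m\to0$, and \eqref{eq:estimator} then gives $\hat Q_m=\infty$.

\section{CENTRAL LIMIT THEOREM}\label{sec:clt}

Define the cycle variable and the two normalizing constants by
$$Z_i(\gamma)=Y_i(\gamma)-(1-F(\gamma))\,\alpha_i,\qquad \sigma^2=\var(Z_1(q)),\qquad b=\EE[\alpha]\,F'(q).$$
The original statement takes $\sigma>0$ and $b>0$ for granted. Remark \ref{rem:positive} checks directly that both hold in this model.

\begin{theorem}\label{thm:clt}
In the setting of Sections \ref{sec:model} and \ref{sec:estimator}, suppose that $F$ is differentiable at $q$ and that $\EE[Z_1(\gamma_0)^2]<\infty$ for some $\gamma_0\in(0,q)$. Then, as $m\to\infty$,
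$$\frac{\sqrt m\,(\hat Q_m-q)}{\sigma/(\EE[\alpha]F'(q))}\Rightarrow N(0,1).$$
\end{theorem}

\begin{proof}
Continuity of $F$ at $q$ gives $F(q)=p$. The two terms of $Z_1(\gamma_0)$ are independent and $F(\gamma_0)<1$, so $Y_1(\gamma_0)$ and $\alpha_1$ are both square integrable. Fix $t\in\mathbb R$, put $\gamma_m=q+t/\sqrt m$, and take $m$ large enough that $\gamma_m\ge\gamma_0$. Since $S_m$ is nonincreasing and right-continuous,
\begin{equation}\label{eq:sandwich}
P(S_m(\gamma_m)<0)\le P(\hat Q_m\le\gamma_m)\le P(S_m(\gamma_m)\le0).
\end{equation}

Let $D_m=Y_1(q)-Y_1(\gamma_m)$. This variable has a fixed sign, so $\EE|D_m|=\EE[\alpha]\,|F(\gamma_m)-F(q)|\to0$ by \eqref{eq:mean}. Thus $D_m\to0$ in probability. As $|D_m|\le Y_1(\gamma_0)$, dominated convergence gives $\EE[D_m^2]\to0$.

Now $S_m(q)-S_m(\gamma_m)$ is a sum of $m$ independent copies of $D_m/\sqrt m$. Its variance is at most $\EE[D_m^2]\to0$, and its mean is $\sqrt m\,\EE[\alpha]\,(F(\gamma_m)-F(q))\to bt$. By Chebyshev's inequality,
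\begin{equation}\label{eq:shift}
S_m(q)-S_m(\gamma_m)\to bt\quad\text{in probability}.
\end{equation}

Finally, $S_m(q)=m^{-1/2}\sum_{i=1}^mZ_i(q)$, where the $Z_i(q)$ are i.i.d., centered and square integrable. The ordinary CLT, \eqref{eq:shift} and Slutsky's lemma give $S_m(\gamma_m)\Rightarrow N(-bt,\sigma^2)$. Both ends of \eqref{eq:sandwich} therefore tend to $\Phi(bt/\sigma)$, where $\Phi$ is the standard normal distribution function. Hence $P(\sqrt m(\hat Q_m-q)\le t)\to\Phi(bt/\sigma)$ for every $t$.
\end{proof}

\begin{remark}
Theorem \ref{thm:clt} contains Theorem 1 of \citet{guang}. They assume that $F''$ exists and is bounded near $q$, which makes $F$ differentiable at $q$. They also assume that $\EE|Z_1(\gamma)|^{2+\varepsilon}$ is bounded near $q$, so any $\gamma_0<q$ close enough to $q$ meets our moment condition.
\end{remark}

\begin{remark}\label{rem:positive}
By independence, $\sigma^2\ge(1-p)^2\var(\alpha)$. This is positive because $\alpha$ takes each of the values $1$ and $2$ with positive probability. Next, with probability $\pi=\lambda_k/\sum_l\lambda_l$ the first job of a cycle is of class $k$, and its response time is then its service time. By \eqref{eq:ratio}, for $h>0$,
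$$\EE[\alpha]\,(F(q+h)-F(q))\ge\pi\,\big(e^{-\mu_kq}-e^{-\mu_k(q+h)}\big).$$
Dividing by $h$ and letting $h\downarrow0$ gives $b\ge\pi\mu_ke^{-\mu_kq}>0$.
\end{remark}

The proof in \citet{guang}, like the one above, concerns the estimator defined as an infimum. Their algorithm evaluates a slightly different formula, which we now cover as well. Pool the class-$k$ jobs of the $m$ IS cycles, sort them as $\tilde R_{(1)}\le\tilde R_{(2)}\le\cdots$, and let $L_{(j)}$ be the weight of the job of rank $j$. The algorithm returns
$$\hat Q_m^\circ=\tilde R_{(n_p)},\qquad n_p=\min\Big\{n:\sum_{j\ge n}L_{(j)}\le(1-p)\sum_{i=1}^m\alpha_i\Big\},$$
where we set $\hat Q_m^\circ=\infty$ if no rank qualifies. Typically this is the next observation above $\hat Q_m$.

\begin{corollary}\label{cor:order}
Under the assumptions of Theorem \ref{thm:clt}, its conclusion also holds for $\hat Q_m^\circ$.
\end{corollary}

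\begin{proof}
Fix $s<t$, and put $\gamma_m'=q+s/\sqrt m$ and $\gamma_m=q+t/\sqrt m$. We claim that
$$\{S_m(\gamma_m)<S_m(\gamma_m')\le0\}\subseteq\{\hat Q_m^\circ\le\gamma_m\}\subseteq\{S_m(\gamma_m)\le0\}.$$
On the first event, some $\tilde R_{(n)}$ lies in $(\gamma_m',\gamma_m]$. Then $\sum_{j\ge n}L_{(j)}\le\sum_iY_i(\gamma_m')\le(1-p)\sum_i\alpha_i$, so $n_p\le n$ and $\hat Q_m^\circ\le\gamma_m$. On the second event, every job with response time above $\gamma_m$ has rank above $n_p$, so $S_m(\gamma_m)\le0$. This proves the claim.

By \eqref{eq:shift}, $S_m(\gamma_m')-S_m(\gamma_m)\to b(t-s)>0$ in probability. The probabilities of the two outer events therefore tend to $\Phi(bs/\sigma)$ and $\Phi(bt/\sigma)$. Letting $s\uparrow t$ completes the proof.
\end{proof}

\section{COMPARISON WITH EARLIER PROOFS}\label{sec:compare}

We know of one earlier proof of this CLT, and of two general methods that can be adapted to give it.\footnote{Our descriptions of the arguments of Huber, Serfling, Ghosh, Wretman, and Chu and Nakayama are from memory. None of their results is used in Section \ref{sec:clt}.} All three begin with an inversion like \eqref{eq:sandwich}, so we compare what they need afterwards.

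\begin{itemize}
\item \textbf{The original proof.} \citet{guang} center each summand at the moving level $\gamma_m$, which leaves a random threshold. They then use a second-order expansion of $F$, the strong law for $\sum_i\alpha_i$, Lyapunov's CLT for triangular arrays, and continuity of $\gamma\mapsto\var(Z_1(\gamma))$. That continuity is asserted without proof, and checking it takes an estimate like our $\EE[D_m^2]\to0$. We use this estimate directly, and the other three tools become unnecessary.

\item \textbf{Monotone estimating equations.} After the rewriting \eqref{eq:estimator}, one could follow \citet{huber}; see also \citet[Section 7.2]{serfling}. Written out, this requires continuity of the variance, a check of Lindeberg's condition at $\gamma_m$, and the Lindeberg--Feller theorem. The variance bound behind \eqref{eq:shift} replaces all three.

\item \textbf{Bahadur representation.} The method of \citet{ghosh} and \citet{chu} proves an analogue of \eqref{eq:shift}. It then uses a further lemma on convergence in probability to linearize the estimator, and applies the CLT to the linear term. The linearization gives more information than the CLT, but \eqref{eq:sandwich} lets us omit that whole stage.
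\end{itemize}

\section{CONCLUSION}

We have proved the CLT of \citet{guang}, for both forms of their estimator, from one variance bound and the CLT for i.i.d.\ variables. In their setting, differentiability of $F$ at the quantile and a second moment of the cycle variable at one lower level are sufficient. As in the original theorem, the moment condition is a hypothesis on the importance distribution. It would be useful to know when the rates selected by the cross-entropy method satisfy it.

\end{document}
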